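# Slow on a Line: Lower Bounds for Min-Interference Band Adjustment via Shielding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Optimus framework of Cao, Yang, Zhou, Zhang and Zheng assigns spectrum by repeatedly moving nodes to their least interfered bands, and proves that this adjustment converges. We show that the convergence can be exponentially slow, even when the nodes lie on a line, pathloss is geometric, and the linear constraints of Optimus hold. For every fixed integer pathloss exponent $\alpha\ge2$, finding a fixed point is PLS-complete, even with one band per node. For every real $\alpha\ge 2$, we give $K$-node networks in which left-to-right sweeps from a random allocation remain unsuccessful for $2^{\Omega(K)}$ sweeps, with probability $1-O(1/K)$. Both results use a growing number of bands, and finely tuned powers and distances of exponential range. With equal powers on a line, a fixed point is easy to find. We also give a replacement for the adjustment that works under any symmetric pathloss and runs in polynomial time whenever the linear constraints hold with a fixed fraction of the spectrum to spare.

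## 1. INTRODUCTION

A spectrum authority that has decided how many bands each node receives faces a second question: "how long does it take to find the bands?" Optimus [1] makes the first decision by optimizing over linear constraints on the nodes' volumes. For the second, it starts from a random allocation and lets each node move to its least interfered bands until nobody moves. A potential function shows that the process stops, and the linear constraints guarantee that every SINR requirement then holds. The same rule is used in distributed frequency selection [2].

The analysis in [1] gives no bound on the number of moves beyond finiteness. Under arbitrary symmetric pathloss no good bound exists, because the two-band case is local search for Max-Cut [4]. One could hope for more under geometric propagation. That assumption is what separates constant-factor approximation from inapproximability in [1]. It is especially restrictive on a line, where $K$ positions and $K$ powers determine all interactions.

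In this paper, we show that this restriction does not give fast convergence. We use the regime for which Optimus was designed, with many identical bands, to simulate an arbitrary instance of local Max-Cut on a line. Our results are as follows.

- **Hardness in one dimension** – For each fixed integer $\alpha\ge2$, finding a fixed point is PLS-complete on a line with one band per node, when the powers and the number of bands are part of the input. Finding one that is reachable from a given allocation is PSPACE-hard (Theorem 1).
- **Exponential time from the random start** – For each real $\alpha\ge2$, there are line networks in which, with high probability, one left-to-right sweep commits every later update order to $2^{\Omega(K)}$ moves. If the sweeps continue, some SINR requirement is violated at every moment of the first $2^{\Omega(K)}$ sweeps (Theorem 2). Stopping at the first success therefore does not help.
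- **A polynomial-time replacement** – Under any symmetric pathloss, volumes that satisfy the linear constraints for $(1-\varepsilon)M$ bands can be realized on $M$ bands in polynomial time, for each fixed $\varepsilon>0$ (Theorem 3).

**Scope of the Results.** The lower bounds are worst-case statements. Their powers and distances span exponential ranges, and some moves have exponentially small relative gains, so they do not cover variants with hysteresis. They concern the adjustment process and its fixed points. We do not claim that finding some successful allocation is hard.

## 2. PRELIMINARIES

There are $K$ nodes and $M$ identical bands, with $M$ given in unary. Node $i$ has power $P_i$ and needs $V_i$ bands. The pathloss $Q_{i,j}=Q_{j,i}$ is symmetric, and $j$ causes interference $I_{j,i}=P_j/Q_{j,i}$ at $i$. With signal strength $S_i$, noise $N_0$ and SINR threshold $\beta$, node $i$ tolerates interference $I_i^{max}=S_i/\beta-N_0>0$.

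**Definition 1.** An allocation gives each node $i$ a set of $V_i$ bands. Let $\omega_{m,i}$ be the sum of $I_{j,i}$ over the nodes $j\neq i$ that hold band $m$. The allocation is **successful** if $\omega_{m,i}\le I_i^{max}$ whenever $i$ holds $m$.

The linear constraints of Optimus are

$$V_i+\sum_{j\ne i}V_j\min\{1,\,I_{j,i}/I_i^{max}\}\le M\qquad\text{for all } i. \tag{1}$$

**Definition 2.** In **band adjustment** (Algorithm 1 of [1]), nodes take turns. In its turn, node $i$ moves to a *best response*, meaning a set of $V_i$ bands with the smallest $\omega_{m,i}$, unless it already holds one. A **fixed point** is an allocation in which every node holds a best response.

Let $w_{ij}=P_iP_j/Q_{i,j}$. Let $F$ be the sum, over all bands, of $w_{ij}$ over the pairs sharing that band. Every move decreases $F$, and under (1) every fixed point is successful [1, Lemmas 1 and 2].

**Definition 3.** In a **line network**, nodes are distinct points $z_i\in\mathbb R$ and $Q_{i,j}=|z_i-z_j|^\alpha$. As in the geometric analysis of [1], the $S_i$ are equal, so all nodes have the same tolerance $I^{max}$. A **sweep** gives each node one turn, from left to right.

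Any value $I^{max}>0$ can be obtained by choosing the common signal strength. Our reductions start from the following form of Max-Cut.

**Definition 4.** A **spin system** is a graph on $\{1,\dots,n\}$ with nonzero integer edge weights $J_{uv}$ and integer vertex weights $h_u$. For $\sigma\in\{\pm1\}^n$, let

$$f_u(\sigma)=h_u+\sum_{v\sim u}J_{uv}\sigma_v .$$

Vertex $u$ is *unstable* if $\sigma_uf_u(\sigma)<0$, and changing its sign is then an *improving flip*. A state with no unstable vertex is *stable*. The system is **tie-free** if no $f_u(\sigma)$ is ever zero.

Max-Cut with weights $c$ is the case $J=-c$, $h=0$. We use three known facts. PLS is the class of polynomial local search problems [3].

- **(F1)** Finding a stable state of a tie-free system is PLS-hard. Indeed, local Max-Cut is PLS-complete [4], and $J=-2c$, $h=1$ gives a tie-free system whose stable states are locally maximal cuts.
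- **(F2)** Finding a stable state reachable by improving flips from a given state is PSPACE-hard [5]. The instances used there are tie-free [6, Lemma 5 and the discussion around it].
- **(F3)** For each $L$ there is a tie-free system with $8L+4$ vertices and $13L+3$ edges, and a state from which the unique maximal improving sequence flips one vertex $3^L$ times [7, Theorem 2.1 and its proof].

Tie-freeness in (F3) can be read off the construction. At each vertex, either one edge outweighs all the others together, or the incident weights divided by a suitable power of 8 are integers with an odd sum.

## 3. A CASE FOR SHIELDING

Two observations show why a spin system cannot simply be copied onto a line. The first is that equal powers are too weak. Its proof, like those of the lemmas below, is in the Appendix.

**Proposition 1.** *In a line network with equal powers and all $V_i\le M$, hand out the bands $1,2,\dots,M,1,2,\dots$ from left to right, giving node $i$ the next $V_i$. This allocation minimizes $F$, and hence is a fixed point.*

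The second is that even unequal powers cannot produce arbitrary weights. Suppose $w_{12}=w_{23}=w_{34}=w_{41}=1$. Ptolemy's inequality gives $w_{13}w_{24}\ge 2^{-\alpha}$, so a 4-cycle always has a significant chord.

Our construction follows two design principles.

- *Let strong nodes interact only through weak ones.* If strong nodes never share a band, their mutual weights do not matter. Unwanted weights between weak nodes can be made negligible.
- *Use the network itself to restrict the bands.* All bands are available to every node. We surround each working node with *shields*, whose interference makes all but two bands unattractive to that node.

## 4. THE CONSTRUCTION

Fix $\alpha\ge2$ and a tie-free spin system. We write every edge as $e=uv$ with $u<v$.

### 4.1 The Relay System

We first replace each edge by a gadget. Merely subdividing an edge would create false stable states, so the gadget must also decide which endpoint may move. Set

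$$W=\sum_u|h_u|+\sum_e|J_e|,\qquad \kappa=\frac1{8W},\qquad \delta=\frac{\kappa^3}{4},\qquad A_{e,s}=W+\frac{sJ_e}{2}\quad(s=\pm1).$$

The *relay system* has the following $\pm1$ variables, which we also call spins:

- for each vertex $u$, a spin $x_u$ and a *guide* $g_u$;
- for each ordered adjacent pair $(u,v)$, a *reader* $r_{uv}$;
- for each edge $e$ and sign $s$, a *pointer* $p_{e,s}$ and a *buffer* $b_{e,s}$.

There are $N=2n+6|E|$ spins, where $E$ is the edge set. Their objective is

$$\begin{aligned}\Phi={}&\sum_u h_u(x_u+\kappa g_u)+\kappa\sum_u\sum_{v\sim u}r_{uv}\big(2|J_{uv}|x_v+J_{uv}g_u\big)\\&+\sum_{e=uv}\sum_{s=\pm1}\Big[A_{e,s}\,p_{e,s}(x_u+sx_v)+\kappa^2b_{e,s}\big(g_u+\kappa A_{e,s}\,p_{e,s}\big)\Big].\end{aligned}$$

Write $y$ for the whole state, so that $\Phi=\sum_i\theta_iy_i+\sum_{i<j}\Gamma_{ij}y_iy_j$ with $\Gamma$ symmetric. The *field* of spin $i$ is $\Phi_i=\theta_i+\sum_{j\neq i}\Gamma_{ij}y_j$.

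A flip of $i$ is **permitted** if $y_i\Phi_i\le\delta$. A state is **quiet** if $y_i\Phi_i\ge-\delta$ for all $i$. On edge $uv$, the pointer with $s=x_ux_v$ is *engaged* and the other is *idle*. A state is **clean** if on every edge $uv$ the engaged pointer equals $x_u$. Every $x$ extends to a clean state.

**Lemma 1.** *(a) In a quiet state, $x$ is a stable state of the original system. (b) A permitted flip takes a clean state to a clean state. If such a flip changes $x$, it is an improving flip of the original system.*

### 4.2 Placing the Relay System on a Line

We use $M=4n$ bands, named $[x_u,\pm1]$ and $[g_u,\pm1]$. Let $R$ be large, and set $\tau=\kappa R^{-2\alpha}/2$ and $D_e=(4^v-4^u)/2$. Table 1 gives each spin $i$ a position $z_i$, a power $\pi_i$, and two *listed bands* $m_i(+1)$ and $m_i(-1)$, which encode its value.

| Spin | Position | Power | $m(+1)$ | $m(-1)$ |
|---|---|---|---|---|
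| $x_u$ | $4^u$ | $1$ | $[x_u,+1]$ | $[x_u,-1]$ |
| $g_u$ | $-R-u$ | $R^{2\alpha}/2$ | $[g_u,+1]$ | $[g_u,-1]$ |
| $r_{uv}$ | $4^v+R^{-1}+uR^{-2}$ | $2\tau\kappa\lvert J_{uv}\rvert R^{-\alpha}$ | $[x_v,-1]$ | $[g_u,\operatorname{sgn}J_{uv}]$ |
| $p_{e,s}$ | $4^u+D_e+sR^{-1}$ | $\tau A_{e,s}D_e^\alpha$ | $[x_u,-1]$ | $[x_v,s]$ |
| $b_{e,s}$ | $4^u+D_e+sR^{-1}+D_eR^{-3}$ | $2\tau\kappa^2R^{-\alpha}$ | $[g_u,-1]$ | $[x_u,-1]$ |

**Table 1: The placement.**

Given *offsets* $o_i(\pm1)$, define the cost of value $t$ for spin $i$ in state $y$ by

$$c_i(t)=o_i(t)+\sum_{j\ne i:\ m_j(y_j)=m_i(t)}\frac{\pi_j}{|z_i-z_j|^\alpha}.$$

**Lemma 2.** *There are offsets and an integer $R$ of polynomial bit length such that, for every state and every $i$,*

$$\Big|\frac{2\pi_i}{\tau}\big(c_i(-1)-c_i(+1)\big)-\Phi_i\Big|\le\frac\delta2 .$$

### 4.3 Assembling the Network

It remains to produce the lists and offsets using ordinary nodes. Number the bands $1,\dots,M$ arbitrarily, and number the spins so that $z_1<\dots<z_N$. Fix a target state $y^0$ and put $\mu_i=m_i(y_i^0)$. For a small $\eta>0$, set

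$$C=M+5,\qquad \lambda=\eta^{\alpha(M+4)},\qquad \xi=\eta^{M+6},\qquad I^{max}=\eta^{-\alpha-1}.$$

The network has $M$ **beacons**. Beacon $k$ is at $-\eta^{-1}-k$ and has power $k\eta^{-\alpha}$. Each spin $i$ has a *cluster* consisting of the following nodes. All volumes are 1 unless stated otherwise.

- A **core** at $z_i$, with power $\lambda\pi_i$.
- **Shields.** Partition $\{1,\dots,M\}$ into intervals $B_1<B_2<\cdots$, with the two listed bands of $i$ as singletons. Shield $j$ is at $z_i-\eta^j$, has volume $|B_j|$, and has power $T\eta^{\alpha j}$ for a *strength* $T$ specified below.
- Three **loaders**, at $z_i+\eta^j$ with power $\eta^{\alpha j}$, for $j=M+1,M+2,M+3$.
- A **probe** at $z_i-\xi$, with power $\lambda\eta\xi^\alpha$.

The loaders will install the state $y^0$. The probes will turn moves of the cores into SINR violations.

In the **fine** network, all intervals are singletons, so all volumes are 1. In the **coarse** network, the intervals are as long as possible, so each cluster has at most five shields. The coarse network also has one **wide probe** at $z_N+\xi$, with power $\lambda\eta\xi^\alpha$ and volume $M-2$.

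We call beacons, shields and loaders *helpers*. The beacons are **home** if they hold distinct bands. In that case we rename the bands so that beacon $k$ holds band $k$, which is harmless because the bands are identical. A shield is then home if it holds its interval, and a loader of cluster $i$ is home if it holds $\mu_i$.

Shields of unlisted intervals have strength $C$. The remaining $2N$ strengths are defined by $2N$ linear equations: when all helpers are home, their total interference at $z_i$ on band $m_i(t)$ must equal

$$C+\lambda\,o_i(t)\qquad(1\le i\le N,\ t=\pm1). \tag{2}$$

**Lemma 3.** *For a suitable $\eta$ of polynomial bit length, (2) has a positive solution. For fixed integer $\alpha$, the network is rational and computable in polynomial time. The following hold, with the wide probe included only in (e).*

*(a) A beacon's best response is never held by another beacon.*

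*(b) Suppose the beacons are home. If shields $1,\dots,j-1$ of a cluster are home, then home is the unique best response of shield $j$. If all shields of a cluster are home, then home is the unique best response of each of its loaders.*

*(c) Suppose the beacons and the shields of cluster $i$ are home, but one of its loaders is not. Then $\mu_i$ is the unique best response of the core. It is also that of the probe, unless the core holds $\mu_i$.*

*(d) Suppose all helpers are home. Then every best response of a core is a listed band. If a core holds one listed band, the other is its probe's unique best response. If all cores hold listed bands, encoding a state $y$, then every move of a core is a permitted flip, and a core $i$ holding a best response has $y_i\Phi_i\ge-\delta$.*

*(e) The constraints (1) hold. A probe that shares a band with its own core violates its SINR requirement.*

## 5. LOWER BOUNDS

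By Lemma 3(a) and (b), once all helpers are home they never move again. Combining Lemma 3(d) with Lemma 1 gives the following.

**Simulation property.** Suppose all helpers are home and the cores encode a clean state. Then, under any update order, the changes of $x$ form an improving sequence of the original system. At a fixed point, $x$ is stable.

**Theorem 1.** *Fix an integer $\alpha\ge2$. Consider line networks with rational positions and powers, all $V_i=1$, $M$ part of the input, and (1) satisfied. Finding a fixed point of band adjustment is PLS-complete. Finding a fixed point reachable from a given allocation is PSPACE-hard.*

PROOF. The potential $F$ and the best responses can be computed exactly in polynomial time, so the first problem is in PLS.

Given a tie-free system, build the fine network with any target state, and take any fixed point. The beacons are home by Lemma 3(a). By Lemma 3(b) and induction, so are all shields and loaders. By Lemma 3(d), the cores encode a quiet state. Lemma 1(a) yields a stable state of the original system, and (F1) gives PLS-hardness.

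For the second claim, start with all helpers home and the cores in a clean state extending the given spin state. Apply the simulation property and (F2). □

Equivalently, local Max-$k$-Cut with $k$ part of the input is PLS-complete on complete graphs with weights $P_iP_j/|z_i-z_j|^\alpha$, $z_i\in\mathbb R$.

The next bound is unconditional. It uses the random start of [1], in which we let each node independently take a uniformly random set of $V_i$ bands.

**Theorem 2.** *Fix a real $\alpha\ge2$. For each $L\ge1$ there is a line network satisfying (1), with $K=\Theta(L)$ nodes and $M=\Theta(L)$ bands, for which the following holds with probability $1-O(1/K)$ over the random start.*

*(a) After one left-to-right sweep, every update order needs at least $3^L$ further moves to reach a fixed point.*

*(b) Under repeated left-to-right sweeps, the allocation is unsuccessful at the start and after every turn of the first $3^L$ sweeps.*

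PROOF. Build the coarse network for the system in (F3). Then $M=32L+16$, $N=94L+26$ and $K\le M+10N+1$.

Choose $y^0$ to be a clean extension of the starting state in (F3). The leftmost spin, number 1, is the guide $g_n$. We give it the sign opposite to its field. The proof of Lemma 1 shows that this field has magnitude at least $3\kappa/4$, so $y^0_1\Phi_1<-\delta$. Since $N-2>M$, we can also fix indices $1<i<i'<N$ with $\mu_i=\mu_{i'}$.

Consider three events at the start:

- E1: in no cluster do all three loaders hold the same band;
- E2: the wide probe holds the band of core $N$;
- E3: cores $i$ and $i'$ hold different bands.

These events do not depend on the names of the bands. The probability that one of them fails is at most $N/M^2+2/M+1/M=O(1/K)$. Assume that all three hold.

*The first sweep.* The beacons go first, and end on distinct bands by Lemma 3(a). Each cluster is then visited in the order shields, probe, core, wide probe (if present), loaders. The shields go home by Lemma 3(b). By E1 some loader is not home, so the core takes its target band by Lemma 3(c). Then the loaders go home.

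The sweep thus ends with all helpers home and the cores in state $y^0$. The simulation property and (F3) prove (a). A core moves at most once per sweep, so under repeated sweeps $x$ is not stable before sweep $3^L+1$.

*Violations.* In a sweep, each core takes its turn immediately after its probe. Whenever the core moves, it lands on the band that the probe now holds. This follows from Lemma 3(c) in the first sweep and from Lemma 3(d) afterwards. By Lemma 3(e), the probe is in violation until its next turn, and every other core has a turn before then.

It remains to check that these periods overlap. By E2, the wide probe is in violation from the start until the first turn of core $N$. By E3, core $i$ or core $i'$ moves before that turn. The resulting violation lasts beyond the turn of core 1 in the second sweep. Core 1 moves in that turn, because $y^0_1\Phi_1<-\delta$.

Now suppose that a core $j$ moves in the second sweep or later, and that no other core moves in its next turn. By Lemma 3(d), every other spin $k$ has $y_k\Phi_k\ge-\delta$. So does $j$, because its flip was permitted. The state is quiet, so $x$ is stable. Hence, as long as $x$ is not stable, a new violation begins before the previous one ends. This proves (b). □

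## 6. A POLYNOMIAL-TIME REPLACEMENT

Theorem 1 rules out a polynomial-time route to a fixed point, unless all of PLS is solvable in polynomial time. We can avoid fixed points by filling one band at a time and keeping nodes of very different scales from affecting each other.

Let $U_i=P_iI_i^{max}$, so that $I_{j,i}/I_i^{max}=w_{ij}/U_i$. Fix an integer $q\ge4$ and put $\Lambda=qK$. The *class* of node $i$ is $\lfloor\log_\Lambda U_i\rfloor$. Its *load* from a set $X$ is $\ell_i=\sum_{j\in X\setminus\{i\}}w_{ij}/U_i$. For each band $m=1,\dots,M$, proceed as follows.

- Step 1) The candidates are the nodes $i$ that hold fewer than $V_i$ bands and whose class is not congruent to $m$ modulo $q$. The excluded classes split the candidates into *blocks*, each spanning $q-1$ classes.
- Step 2) Start with $X=\emptyset$ and treat the blocks from the highest classes to the lowest. Within the current block, repeatedly add a nonmember with $\ell_i\le1-2/q$ or remove a member with $\ell_i>1-1/q$, until neither is possible.
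- Step 3) Give band $m$ to the nodes of $X$.

**Theorem 3.** *Suppose the pathloss is symmetric and (1) holds with right-hand side $(1-3/q)M$. Then this procedure finds a successful allocation with volumes $V_i$, using $M(qK)^{O(q)}$ arithmetic operations once the classes are computed.*

PROOF. *Running time.* While treating a block $B$, consider

$$\Psi=\Big(1-\frac3{2q}\Big)\sum_{i\in X\cap B}U_i-\sum_{\{i,j\}\subseteq X,\ \{i,j\}\cap B\neq\emptyset}w_{ij}.$$

Adding or removing $i$ increases $\Psi$ by at least $U_i/(2q)$. The value starts at 0 and never exceeds $\sum_{i\in B}U_i$. Within $B$, the $U_i$ differ by a factor of less than $\Lambda^{q-1}$. The block therefore takes at most $2q|B|\Lambda^{q-1}$ steps.

*Success.* A member $i$ has load at most $1-1/q$ when its block is finished. A final member $j$ of a later block has $w_{ij}\le U_j$, since its own load is at most 1 when its block is finished. An excluded class separates the two blocks, so $U_j<U_i/\Lambda$. Later blocks thus add less than $K/\Lambda=1/q$ to the load of $i$.

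*Volumes.* Suppose $i$ ends with at most $V_i-1$ bands. Its class is excluded on at most $M/q+1$ bands. It is therefore a rejected candidate on at least $(1-1/q)M-V_i$ bands. On each of these, $\sum_{j\in X}\min\{1,w_{ij}/U_i\}>1-2/q$. Each $j$ receives at most $V_j$ bands, so the left-hand side of (1) is at least

$$V_i+\Big(1-\frac2q\Big)\Big(\Big(1-\frac1q\Big)M-V_i\Big)>\Big(1-\frac3q\Big)M,$$

a contradiction. □

In the planar geometric model of [1], every achievable volume vector $\mathbf V$ satisfies (1) with right-hand side $\rho M$, where $\rho=\min\{2^\alpha+1,10\}$ [1, Lemma 3]. Theorem 3 therefore realizes $\lfloor(1-3/q)\mathbf V/\rho\rfloor$ in polynomial time for each fixed $q$.

## 7. RELATED WORK

The closest work falls into three groups.

First, Cao et al. [1] and Babadi and Tarokh [2] prove that minimum-interference dynamics converge and study the quality of the limit. Deriving a bound at every vertex from a local minimum of a potential goes back to Lovász [11]. The convexity idea behind Proposition 1 is familiar from one-dimensional ground states [12].

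Second, local Max-Cut is PLS-complete on general graphs [4], on graphs of degree five [9], and with product weights $P_iP_j$ on a freely chosen graph [8]. In our setting the graph is complete and the line determines the weights. The PLS-completeness results for Euclidean clustering and Euclidean Max-Cut [6, 10] concern other objectives and use a dimension that grows with the input. Those of [6] need only two parts, whereas we need many parts and only one dimension. Exponential examples in low dimension are known for $k$-means methods, in the plane [13] and, for a chosen sequence of moves, on a line [14].

Our counter is the one of Michel and Scott [7]. The device of letting light control edges break ties between heavy edges comes from the local Max-Cut literature [4, 5, 9]. What we add is the relay system, its placement on a line, and the helpers, which work at every fixed point and from a random start.

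Third, polynomial-time constant-factor scheduling under linear power is already known [15]. Theorem 3 differs in retaining the constraints (1) up to an arbitrarily small loss, for any symmetric pathloss. It combines the shifting technique [16] with the idea of processing players in blocks of similar magnitude, used for approximate equilibria in [8, 17].

## 8. CONCLUSION AND FUTURE WORK

The finite convergence of band adjustment cannot be strengthened to polynomial convergence, even on a line and under the constraints of Optimus. Its volume guarantee can still be obtained in polynomial time by a different procedure, at an arbitrarily small fixed loss.

Three questions remain open. Is finding a fixed point hard with equal powers in the plane? Is it hard on a line with a constant number of bands? Can a successful allocation be found in polynomial time under (1) with no spectrum to spare?

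## APPENDIX

### Proof of Lemma 1

Tie-freeness gives $W\ge1$. Also $W/2\le A_{e,s}\le3W/2$, and every degree is at most $W$. The fields of the spins other than the $x_u$ are as follows.

- Reader $r_{uv}$ has field $\kappa(2|J_{uv}|x_v+J_{uv}g_u)$. Its sign is $x_v$ and its magnitude is at least $\kappa$.
- Guide $g_u$ has field $\kappa(h_u+\sum_vJ_{uv}r_{uv})$, plus buffer terms of total magnitude at most $2W\kappa^2=\kappa/4$. The bracket is a nonzero integer by tie-freeness. It determines the sign, and the magnitude is at least $3\kappa/4$.
- Buffer $b_{e,s}$ has field $\kappa^2(g_u+\kappa A_{e,s}p_{e,s})$. Its sign is $g_u$ and its magnitude is at least $\kappa^2/2$.
- Pointer $p_{e,s}$ has field $A_{e,s}(x_u+sx_v+\kappa^3b_{e,s})$. Its sign is $x_u$ if it is engaged and $b_{e,s}$ if it is idle. Its magnitude is at least $\kappa^3/2$.

All these magnitudes exceed $\delta$.

Next take a clean state and an edge $e=uv$. Let $s=x_ux_v$ and let $\bar p$ be the value of the idle pointer. The two pointers contribute $A_{e,s}x_u+A_{e,-s}\bar p$ to the field of $x_u$, and $s(A_{e,s}x_u-A_{e,-s}\bar p)$ to that of $x_v$. There are two cases.

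| Idle pointer | Contribution to $x_u$ | Contribution to $x_v$ | We call $e$ |
|---|---|---|---|
| $\bar p=-x_u$ | $J_ex_v$ | $2Wx_v$ | open at $u$, locked at $v$ |
| $\bar p=x_u$ | $2Wx_u$ | $J_ex_u$ | locked at $u$, open at $v$ |

Readers contribute at most $2\kappa W=1/4$ in magnitude to the field of any $x_w$. This has two consequences in a clean state.

(i) If some edge is locked at $w$, then $x_w$ times its field is at least $2W-W-1/4\ge3/4$.

(ii) If all edges at $w$ are open at $w$, then the field of $x_w$ is within $1/4$ of the nonzero integer $f_w(x)$.

*Part (a).* In a quiet state, every reader, guide, buffer and pointer equals the sign of its field. Hence the state is clean, $r_{uv}=x_v$, $g_u=\operatorname{sgn}f_u(x)$, and the idle pointer of $uv$ equals $g_u$.

Suppose $w$ is the smallest unstable vertex. On an edge $wv$ with $w<v$, the idle pointer is $g_w=-x_w$, so the edge is open at $w$. On an edge $uw$ with $u<w$, it is $g_u=x_u$, so this edge is also open at $w$. By (ii), $x_w$ times its field is at most $-3/4$. This contradicts quietness.

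*Part (b).* In a clean state, an engaged pointer has no permitted flip. Flips of readers, guides, buffers and idle pointers preserve cleanliness.

If a flip of $x_w$ is permitted, then all edges at $w$ are open at $w$ by (i), and $w$ is unstable by (ii). On each such edge $uv$, the flip makes the idle pointer engaged. If $w=u$, this pointer has value $-x_u$, which is the new value of $x_u$. If $w=v$, it has value $x_u$, which is unchanged. The new state is clean. □

### Proof of Lemma 2

Here $O(\cdot)$ hides factors that are independent of $R$ and at most exponential in a polynomial of the input size. Write $w_{ij}=\pi_i\pi_j/|z_i-z_j|^\alpha$, and call $i,j$ *coupled* if $\Gamma_{ij}\ne0$.

*Coupled pairs.* Each coupled pair has exactly one listed band in common. Let $a_{ij}$ and $a_{ji}$ be the values of $y_i$ and $y_j$ that encode it. Table 1 gives the following, with distances and weights correct up to a factor $1+O(1/R)$.

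| Pair | $\Gamma_{ij}$ | $a_{ij}a_{ji}$ | Distance | $w_{ij}$ |
|---|---|---|---|---|
| $p_{e,s},x_u$ | $A_{e,s}$ | $-1$ | $D_e$ | $\tau A_{e,s}$ |
| $p_{e,s},x_v$ | $sA_{e,s}$ | $-s$ | $D_e$ | $\tau A_{e,s}$ |
| $r_{uv},x_v$ | $2\kappa\lvert J_{uv}\rvert$ | $-1$ | $R^{-1}$ | $2\tau\kappa\lvert J_{uv}\rvert$ |
| $r_{uv},g_u$ | $\kappa J_{uv}$ | $-\operatorname{sgn}J_{uv}$ | $R$ | $\tau\kappa\lvert J_{uv}\rvert$ |
| $b_{e,s},g_u$ | $\kappa^2$ | $-1$ | $R$ | $\tau\kappa^2$ |
| $b_{e,s},p_{e,s}$ | $\kappa^3A_{e,s}$ | $-1$ | $D_eR^{-3}$ | $2\tau^2\kappa^2A_{e,s}R^{2\alpha}=\tau\kappa^3A_{e,s}$ |

Thus $a_{ij}a_{ji}=-\operatorname{sgn}\Gamma_{ij}$ and $w_{ij}=\tau|\Gamma_{ij}|+O(\tau/R)$.

*Uncoupled pairs with a common listed band.* The midpoints $4^u+D_e=2^{2u-1}+2^{2v-1}$ are distinct integers, and none is a power of 4. The possible pairs are these.

- A buffer $b_{e,s}$ and $x_u$ are at distance at least 1, and have weight $O(\tau R^{-\alpha})$.
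- Two readers are at distance at least $R^{-2}$, and have weight $O(\tau^2)$.
- Any other uncoupled pair among readers, pointers and buffers is at distance at least $R^{-1}$, and has weight $O(\tau^2R^\alpha)$.

Since $\tau=O(R^{-2\alpha})$, all these weights are $O(\tau/R)$.

*Offsets.* A coupled spin $j$ contributes to $\pi_i(c_i(-1)-c_i(+1))$ the amount

$$-a_{ij}w_{ij}\frac{1+a_{ji}y_j}{2}=\frac\tau2\big(\Gamma_{ij}y_j-a_{ij}|\Gamma_{ij}|\big)+O(\tau/R).$$

Set $o_i(+1)=0$ and

$$o_i(-1)=\frac{\tau}{2\pi_i}\Big(\theta_i+\sum_{j\text{ coupled to }i}a_{ij}|\Gamma_{ij}|\Big).$$

The error in the lemma is then $O(1/R)$. It is at most $\delta/2$ for an $R$ of polynomial bit length. □

### Proof of Lemma 3

Now $R$ is fixed. Here $O(\cdot)$ hides factors that are independent of $\eta$ and at most exponential in a polynomial of the input size. Every requirement below therefore holds for $\eta=2^{-t}$ with a polynomially bounded $t$.

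A shield or loader at distance $\eta^j$ from its core has *depth* $j$. Loaders have strength 1. The core and the probes count as deeper than all of these. For strengths that are $O(1)$, the positions give the following estimates.

- Beacon $k$ causes interference $k+O(\eta)$ at every node of every cluster.
- A shield or loader of strength $T$ causes exactly $T$ at its core and $T+O(\eta)$ at the other deeper nodes of its cluster. At all remaining nodes it causes $O(\eta)$.
- Core $i$ causes $\pi_i\eta^{-2\alpha}$ at its own probes and $O(\eta)$ at every other node.
- A probe causes at most $\lambda\eta$ at any other node.

The matrix of the system (2) is thus the identity plus entries of size $O(\eta)$. It is invertible, and the shield of listed band $k$ in cluster $i$ gets strength

$$C-k-3\cdot\mathbf 1[k=\mu_i]+O(\eta)>1.$$

For integer $\alpha$, all data are rational with polynomial bit length, so the system can be solved exactly in polynomial time.

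Add the contribution of a band's beacon to that of its shield in cluster $i$, both being home. At nodes of the cluster deeper than that shield, the sum is, up to $O(\eta)$,

$$C-3\ \text{ on }\mu_i,\qquad C\ \text{ on the other listed band},\qquad\text{at least } C+1\ \text{ on an unlisted band}. \tag{3}$$

*(a)* At a beacon, any other beacon causes at least $(M\eta)^{-\alpha}>1$, while all cluster nodes together cause $O(\eta)$. Some band is free of the other $M-1$ beacons.

*(b)* Let the shield's interval be $\{a,\dots,b\}$. Up to $O(\eta)$, it sees at least $C-3=M+2$ on each band below $a$, and it sees $k$ on each band $k\ge a$. Its unique best response is $\{a,\dots,b\}$. By (3), a loader sees at most $C-3+2+O(\eta)$ on $\mu_i$, and at least $C-O(\eta)$ on every other band.

*(c)* At most two loaders hold $\mu_i$, so the same comparison applies to the core. It also applies to the probe when the core holds a different band.

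*(d)* With all three loaders home, the core sees $C+O(\eta)$ on both listed bands and at least $C+1-O(\eta)$ elsewhere. The probe sees the same, plus $\pi_i\eta^{-2\alpha}$ on the core's band. This proves the first two statements.

Suppose the cores encode $y$. By (2), core $i$ sees

$$\omega_{m_i(t),i}=C+\lambda c_i(t)+O(\lambda\eta),$$

where the error comes only from probes. Put $\Delta=\omega_{m_i(-1),i}-\omega_{m_i(+1),i}$. Lemma 2 gives

$$\Big|\frac{2\pi_i}{\tau\lambda}\Delta-\Phi_i\Big|\le\frac\delta2+O(\eta)\le\delta .$$

The core moves in its turn exactly when $y_i\Delta<0$. In that case $y_i\Phi_i\le\delta$, and otherwise $y_i\Phi_i\ge-\delta$.

*(e)* Leaving out the interference of a core at its own probes, every node has $\sum_jV_jI_{j,i}=O(\eta^{-\alpha})\le I^{max}$. The omitted term contributes at most 1 to (1). The left-hand side of (1) is therefore at most $V_i+2\le M$. Finally, $\pi_i\eta^{-2\alpha}>\eta^{-\alpha-1}=I^{max}$ for small $\eta$, because $\alpha\ge2$. □

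### Proof of Proposition 1

For $d>0$,

$$d^{-\alpha}=\alpha(\alpha+1)\int_0^\infty t^{-\alpha-2}\max\{t-d,0\}\,dt .$$

For two points at distance $d$, the quantity $\max\{t-d,0\}$ is the measure of the set of $a$ for which $[a,a+t]$ contains both. Let $n_m(a,t)$ count the nodes in this interval that hold band $m$. With common power $P$,

$$F=P^2\alpha(\alpha+1)\int_0^\infty\!\!\int_{\mathbb R}t^{-\alpha-2}\sum_m\binom{n_m(a,t)}2\,da\,dt .$$

For each interval, $\sum_m n_m$ does not depend on the allocation. The sum of binomials is smallest when the $n_m$ differ by at most 1. The cyclic allocation achieves this in every interval simultaneously, so it minimizes $F$. □
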